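\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Horizontal mean curvature flow and stochastic control]
{Horizontal mean curvature flow and stochastic control: a short proof of the
representation formula.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dirr, Dragoni and von Renesse proved that the value function of a stochastic
control problem with an essential supremum cost is a lower semicontinuous
viscosity solution of the level set equation for horizontal mean curvature flow.
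We give a short proof, for smooth globally Lipschitz vector fields, bounded
continuous data and controls in the weak formulation. It rests on It\^o's
formula, weak compactness and exponential test functions, and it needs no $L^p$
approximation, Hamilton--Jacobi--Bellman theory or measurable selection.
\end{abstract}
\maketitle

\section{Introduction.}

A hypersurface of $\R^n$ which moves by its mean curvature may become singular in
finite time. The level set method of Chen, Giga and Goto (\cite{CGG}) and of Evans
and Spruck (\cite{ES}) continues the motion by regarding the hypersurface as a
level set of a viscosity solution of a degenerate parabolic equation.

In a sub-Riemannian geometry, derivatives are taken only along given vector fields
$X_1,\dots,X_m$, and the resulting motion is called horizontal mean curvature
flow. Its level set equation is singular wherever the horizontal gradient
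vanishes. This can happen on a smooth level set, at the so-called characteristic
points. Weak solutions were constructed in Carnot groups by Capogna and Citti
(\cite{CC}); for recent constructions in the Heisenberg group see \cite{BFF,CNP}.

Buckdahn, Cardaliaguet and Quincampoix (\cite{BCQ}) and Soner and Touzi
(\cite{ST1,ST2}) represented the Euclidean flow by a control problem. The
controller suppresses one direction of a Brownian motion at each instant, and
tries to minimize the essential supremum of a terminal cost $g$. Dirr, Dragoni and
von Renesse carried this over to vector fields. Their main theorem
(\cite[Theorem 5.1]{DDR}) says that the value function $V$, taken in the weak
formulation, is a bounded lower semicontinuous viscosity solution of the
horizontal level set equation. We give a simpler proof of that theorem. Of its
hypotheses we keep only that the $X_i$ are smooth and globally Lipschitz and that
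$g$ is bounded and continuous.

The proof in \cite{DDR} follows \cite{BCQ}, and the same scheme is used in
\cite{G}; see also \cite[Section 5]{DDG}. It replaces the essential supremum by an
$L^p$ norm and invokes Hamilton--Jacobi--Bellman theory to see that the new value
functions $V_p$ are continuous viscosity solutions of approximate equations. Weak
compactness gives $V_p\to V$. The singular limit of the equations is then computed
with half-relaxed limits and an expansion of the largest eigenvalue of a matrix,
separately at characteristic and non-characteristic points. A second route, taken
in \cite{ST1} and, for a related exit time problem, in \cite{LR}, starts from a
dynamic programming principle proved by measurable selection. The stochastic
Perron method (\cite{BL}) avoids selection, but it identifies the value function
through a comparison principle, and we know of none in the present generality.

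We keep the weak compactness step, which we prove in full, and replace the rest by
two short arguments with the function $e^{\lambda\varphi}$, where $\varphi$ is the
test function. First, an optimal path stays in a sublevel set of $V$, and It\^o's
formula for $e^{\lambda\varphi}$ then gives the supersolution inequality. Second,
$\{V>c\}$ is the set where a minimal expected penalty $W_c$ is positive. At a
maximum point of $W_ce^{-\lambda\varphi}$, one \emph{constant} control gives the
subsolution inequality. Thus we never have to construct a diffusion tangent to the
level sets of $\varphi$, whose coefficients would be discontinuous at
characteristic points. All that remains of dynamic programming is two elementary
inequalities at deterministic times.

The ingredients have precedents. The compactness argument is the classical one for
the existence of optimal controls (\cite{ENJ}; compare \cite{LR} and
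\cite[Lemma 2.3]{LSS}). Expressing an almost sure constraint by the vanishing of
an expected cost is a standard device in viability and reachability
(\cite{BPQR,BJ,BPZ}). The covering argument in Lemma \ref{step} is that of
Bouchard and Touzi (\cite{BT}). Restarting a process after reweighting its past,
as in Lemma \ref{value}, is familiar from martingale problems (see e.g.
\cite{CK}). The exponential plays the part of the $p$-th power in \cite{BCQ}, but
it acts on the test function instead of the cost. Our contribution is the way
these are combined in Section 4.

Section 2 recalls the equation and puts the viscosity inequalities in a form which
does not distinguish characteristic points. Section 3 describes the control
problem and the sublevel sets of $V$. Section 4 states and proves the theorem. The
Appendix contains the proof of the compactness lemma.

\section{The level set equation in sub-Riemannian geometries.}

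\subsection{Horizontal derivatives.}
Throughout, $X_1,\dots,X_m$ are smooth, globally Lipschitz vector fields on
$\R^n$, and $\sigma=[X_1,\dots,X_m]^T$ is the associated $m\times n$ matrix. The
horizontal gradient and the symmetrized horizontal Hessian of a function $\varphi$
are
$$
\cX\varphi=(X_1\varphi,\dots,X_m\varphi)^T,\qquad
(\cX^2\varphi)^*_{ij}=\tfrac12\big(X_iX_j\varphi+X_jX_i\varphi\big).
$$
We write
$$
\Delta_0\varphi=\tr(\cX^2\varphi)^*,\qquad
\Delta_{0,\infty}\varphi
=\frac{\langle(\cX^2\varphi)^*\cX\varphi,\cX\varphi\rangle}{|\cX\varphi|^2},
$$
the latter being defined where $\cX\varphi\ne0$.

\subsection{Viscosity solutions.}
Fix $T>0$ and let $Q=[0,T]\times\R^n$. Points of $Q$ are written $z=(t,x)$, and
open sets and local extrema are understood relative to $Q$. With time reversed,
the level set equation is
\begin{equation}\label{pde}
-V_t-\Delta_0V+\Delta_{0,\infty}V=0\quad\text{in }[0,T)\times\R^n .
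\end{equation}
We use the notion of solution of \cite[Definitions 3.2 and 5.1]{DDR}. Below, $V^*$
is the upper semicontinuous envelope of $V$, and $\lambda_{\min}$,
$\lambda_{\max}$ denote the extreme eigenvalues.

\begin{defi}\label{visc}
A bounded lower semicontinuous function $V:Q\to\R$ is a \emph{viscosity solution}
of \eqref{pde} if the following holds for all $\varphi\in C^{1,2}(Q)$ and
$z\in[0,T)\times\R^n$.
\begin{enumerate}
\item If $V-\varphi$ has a local minimum at $z$, then at $z$
\begin{equation}\label{super}
\begin{cases}
-\varphi_t-\Delta_0\varphi+\Delta_{0,\infty}\varphi\ge0
 &\text{if }\cX\varphi\ne0,\\
-\varphi_t-\Delta_0\varphi+\lambda_{\max}((\cX^2\varphi)^*)\ge0
 &\text{if }\cX\varphi=0.
\end{cases}
\end{equation}
\item If $V^*-\varphi$ has a local maximum at $z$, then at $z$
\begin{equation}\label{sub}
\begin{cases}
-\varphi_t-\Delta_0\varphi+\Delta_{0,\infty}\varphi\le0
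 &\text{if }\cX\varphi\ne0,\\
-\varphi_t-\Delta_0\varphi+\lambda_{\min}((\cX^2\varphi)^*)\le0
 &\text{if }\cX\varphi=0.
\end{cases}
\end{equation}
\end{enumerate}
\end{defi}

Consider the compact convex set of symmetric $m\times m$ matrices
$$
K=\{a\;|\;0\le a\le I_m,\ \tr(I_m-a)=1\}
$$
and, for $a\in K$, the linear operator
$$
\cL^a\varphi=\varphi_t+\tr\big(a\,(\cX^2\varphi)^*\big).
$$
We call $a\in K$ \emph{tangent to $\varphi$ at $z$} if $a\,\cX\varphi(z)=0$.

\begin{lemma}\label{algebra}
Let $a$ be tangent to $\varphi$ at $z$. If $\cL^a\varphi(z)\le0$, then
\eqref{super} holds at $z$. If $\cL^a\varphi(z)\ge0$, then \eqref{sub} holds at
$z$.
\end{lemma}

\begin{proof}
Put $q=\cX\varphi(z)$, $S=(\cX^2\varphi)^*(z)$ and $P=I_m-a$, so that
$-\cL^a\varphi=-\varphi_t-\Delta_0\varphi+\tr(PS)$ at $z$. Since $P\ge0$ and
$\tr P=1$, we have $\lambda_{\min}(S)\le\tr(PS)\le\lambda_{\max}(S)$. If $q\ne0$,
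then $Pq=q$ forces the other eigenvalues of $P$ to vanish. Hence
$P=qq^T/|q|^2$ and $\tr(PS)=\Delta_{0,\infty}\varphi(z)$.
\end{proof}

Tangency enters the proof through the chain rule: for $\lambda>0$,
\begin{equation}\label{exp}
\cL^a\big(e^{\lambda\varphi}\big)=\lambda e^{\lambda\varphi}
\big(\cL^a\varphi+\lambda\langle a\,\cX\varphi,\cX\varphi\rangle\big).
\end{equation}

\section{Controlled horizontal diffusions.}

\subsection{The control problem.}
As in \cite{DDR}, the probability space is part of the control. A \emph{control}
$\pi$ consists of a filtered probability space
$(\Omega,\cF,(\cF_s)_{s\ge0},\dP)$, an $m$-dimensional $(\cF_s)$-Brownian motion
$B$, and a predictable process $\nu$ of symmetric nonnegative matrices with
$\nu^2\in K$. Filtrations are tacitly augmented in the usual way. A
\emph{controlled path} is a solution, for some control, of the Stratonovich
equation $d\xi=\sqrt2\,\sigma^T(\xi)\circ dB^\nu$, where $dB^\nu=\nu\,dB$. In
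It\^o form,
\begin{equation}\label{sde}
d\xi=\sqrt2\,\sigma^T(\xi)\,\nu\,dB
+\sum_{i,j=1}^m(\nu^2)_{ij}\,\nabla_{X_i}X_j(\xi)\,ds,
\end{equation}
with $\nabla_{X_i}X_j=DX_j\,X_i$. The initial point $\xi(0)$ may be any
$\cF_0$-measurable random variable.

Since $DX_j$ is bounded and smooth, the coefficients of \eqref{sde} are locally
Lipschitz and of linear growth, uniformly in $\nu$. So each control and initial
point determine a unique global solution. We use two textbook facts, which follow
from the Burkholder and Gronwall inequalities (apply \cite[Section 2.5]{Kr} to
coefficients truncated outside large balls).
\begin{itemize}
\item[(F1)] If $|\xi(0)|\le R$, then $\dE\sup_{s\le R}|\xi(s)|^4\le C_R$ and
$\dE|\xi(s)-\xi(r)|^4\le C_R|s-r|^2$ for $r,s\le R$, with $C_R$ independent of the
control.
\item[(F2)] For a fixed control, if the initial points converge in probability,
then the paths converge in probability, locally uniformly in time.
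\end{itemize}

Let $g:\R^n\to\R$ be bounded and continuous, and let $\xi^{x,\pi}$ be the path
with control $\pi$ and initial point $x$. The \emph{value function} is
\begin{equation}\label{V}
V(t,x)=\inf_\pi\ \esssup_{\Omega}\ g\big(\xi^{x,\pi}(T-t)\big),\qquad(t,x)\in Q.
\end{equation}
In \cite{DDR} the paths run from time $t$ to time $T$. This gives the same
function, because \eqref{sde} is autonomous.

We shall use It\^o's formula in the following form. Let $z=(t,x)$ with $t<T$, let
$\xi$ be a controlled path from $x$, and let $\psi\in C^{1,2}(Q)$ be constant
outside a compact set. Then, as $h\downarrow0$,
\begin{equation}\label{ito}
\begin{aligned}
\dE\,\psi(t+h,\xi(h))-\psi(z)
&=\dE\int_0^h\cL^{\nu^2(s)}\psi(t+s,\xi(s))\,ds\\
&=h\,\cL^{\bar a_h}\psi(z)+o(h),
\end{aligned}
\end{equation}
where $\bar a_h=h^{-1}\dE\int_0^h\nu^2(s)\,ds$ belongs to $K$ by convexity. The
second equality holds by dominated convergence, since $\psi_t$ and
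$(\cX^2\psi)^*$ are bounded and continuous.

\subsection{Sublevel sets of the value function.}
For $c\in\R$, define the penalty $f_c=\min\{1,(g-c)^+\}$ and its minimal
expectation
$$
W_c(t,x)=\inf_\pi\ \dE f_c\big(\xi^{x,\pi}(T-t)\big)\in[0,1].
$$

\begin{lemma}[Compactness]\label{compact}
Let $t_k\to t$ in $[0,T]$, and let $\xi_k$ be controlled paths with
$|\xi_k(0)-x|\le\varepsilon_k$ a.s., for constants $\varepsilon_k\to0$. If
$\dE f_c(\xi_k(T-t_k))\to0$, then some controlled path $\xi$ from $x$ satisfies
$g(\xi(T-t))\le c$ a.s. In particular $V(t,x)\le c$.
\end{lemma}

The proof is in the Appendix. The next lemma consists of three applications of it.

\begin{lemma}\label{value}
Let $z=(t,x)\in Q$.
\begin{enumerate}
\item[(i)] $V$ is lower semicontinuous at $z$, and the infimum in \eqref{V} is
attained.
\item[(ii)] If $\xi$ is optimal for $z$ and $0<h\le T-t$, then
$V(t+h,\xi(h))\le V(z)$ a.s.
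\item[(iii)] $W_c(z)>0$ if and only if $V(z)>c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z_k=(t_k,x_k)\to z$ and $V(z_k)\to c$. Choose paths $\xi_k$ from $x_k$
with $g(\xi_k(T-t_k))\le V(z_k)+1/k$ a.s. Lemma \ref{compact} gives $V(z)\le c$.
For the constant sequence $z_k=z$ it gives an optimal path.

(ii) Let $c=V(z)$ and let $y$ be in the support of the law of $\xi(h)$. The event
$E_k=\{|\xi(h)-y|<1/k\}$ belongs to $\cF_h$ and has positive probability. Under
$\dP(\,\cdot\,|E_k)$ the process $B(h+\cdot)-B(h)$ is still a Brownian motion for
$(\cF_{h+s})_{s\ge0}$. So, under this measure, $\xi(h+\cdot)$ is a controlled path
which starts within $1/k$ of $y$ and lies in $\{g\le c\}$ at time $T-t-h$. Lemma
\ref{compact} gives $V(t+h,y)\le c$. This suffices, as $\xi(h)$ lies a.s.\ in the
support of its law.

(iii) If $V(z)\le c$, an optimal path has zero penalty. If $W_c(z)=0$, apply Lemma
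\ref{compact} to a minimizing sequence.
\end{proof}

Thus $W_c$ detects the set $\{V>c\}$. Its advantage over $V$ is that it is an
infimum of continuous functions, so that countably many controls suffice to
approximate it.

\begin{lemma}\label{step}
$W_c$ is upper semicontinuous. If $\psi\ge W_c$ is bounded and continuous on $Q$,
$\xi$ is a controlled path from $x$, and $0<h\le T-t$, then
$$
W_c(t,x)\le\dE\,\psi(t+h,\xi(h)).
$$
\end{lemma}

\begin{proof}
By (F2), each function $J^\pi(t,x)=\dE f_c(\xi^{x,\pi}(T-t))$ is continuous. Hence
$W_c=\inf_\pi J^\pi$ is upper semicontinuous.

Fix $\varepsilon>0$. As $\pi$ varies, the open sets
$\{y\,|\,J^\pi(t+h,y)<\psi(t+h,y)+\varepsilon\}$ cover $\R^n$. A countable
subcover yields controls $\pi_k$ and a Borel partition $(D_k)$ of $\R^n$ such that
$J^{\pi_k}(t+h,\cdot)<\psi(t+h,\cdot)+\varepsilon$ on $D_k$.

Realize the control $(B,\nu)$ of $\xi$ and the controls $\pi_k=(B_k,\nu_k)$
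independently, on the product of their spaces. Define a control
$(\tilde B,\tilde\nu)$ which agrees with $(B,\nu)$ up to time $h$ and continues by
$$
\tilde B(h+s)=B(h)+B_k(s),\quad\tilde\nu(h+s)=\nu_k(s)
\qquad\text{on }\{\xi(h)\in D_k\},\ s>0.
$$
The filtration at time $h+s$ is $\cF_h\otimes\bigotimes_k\cF^k_s$, and $\tilde B$
is a Brownian motion for it by independence. On $\{\xi(h)\in D_k\}$ the new path
continues from $\xi(h)$ with the control $\pi_k$, so its expected penalty given
$\cF_h$ is $J^{\pi_k}(t+h,\xi(h))$. (This substitution is immediate for an
$\cF_h$-measurable initial point with countably many values, and follows in
general from (F2).) Therefore
$W_c(t,x)\le\dE\,\psi(t+h,\xi(h))+\varepsilon$.
\end{proof}

\section{Existence of a generalized evolution.}

\begin{teo}\label{main}
Let $X_1,\dots,X_m$ be smooth, globally Lipschitz vector fields on $\R^n$, let
$g:\R^n\to\R$ be bounded and continuous, and let $T>0$. Then the function $V$ in
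\eqref{V} is a bounded lower semicontinuous viscosity solution of \eqref{pde} in
the sense of Definition \ref{visc}, and $V(T,\cdot)=V^*(T,\cdot)=g$.
\end{teo}

\begin{rem}[Hypotheses and examples]
Theorem \ref{main} contains \cite[Theorem 5.1]{DDR}, and also the estimate at the
terminal time in \cite[Lemma 5.2]{DDR}. We do not need the H\"ormander condition,
the H\"older continuity of $g$, or the Lipschitz condition on the drift, which are
assumed there. The standard vector fields of the Heisenberg group, the Gru\v{s}in
plane and the roto-translation geometry are all globally Lipschitz.
\end{rem}

By a \emph{cutoff for $z$ in $U$}, where $U\subset Q$ is open and $z\in U$, we
mean a smooth function $\chi:Q\to[0,1]$ with compact support in $U$ which equals
$1$ near $z$. We write $\partial U=\overline U\setminus U$. The key step compares
$V$ with smooth functions from above.

\begin{lemma}\label{key}
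Let $U\subset[0,T)\times\R^n$ be bounded and open in $Q$, and let
$\varphi\in C^{1,2}(Q)$. Suppose that $V\le\varphi$ on $\partial U$ and that
$V(z_1)>\varphi(z_1)$ for some $z_1\in U$. Then there are $z\in U$ and $a\in K$,
tangent to $\varphi$ at $z$, with $\cL^a\varphi(z)\ge0$.
\end{lemma}

\begin{proof}
Choose $c$ with $\varphi(z_1)<c<V(z_1)$ and, for $\lambda>0$, consider the upper
semicontinuous function
$$
\Phi=W_c\,e^{\lambda(c-\varphi)}.
$$
We use Lemma \ref{value}(iii) twice. At a point of $\partial U$ where $W_c>0$ we
have $c<V\le\varphi$, so $\Phi\le1$ on $\partial U$. Also $W_c(z_1)>0$, so we can
fix $\lambda$ large enough that $\Phi(z_1)>1$. Then $\Phi$ attains its maximum
$M>1$ over $\overline U$ at a point $z=(t,x)\in U$.

Let $\chi$ be a cutoff for $z$ in $U$, and put
$$
\psi=\chi\,Me^{\lambda(\varphi-c)}+1-\chi .
$$
Then $\psi\ge W_c$ on $Q$, with equality at $z$. Choose a unit vector $v\in\R^m$
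with $\cX\varphi(z)\in\R v$. The projection $a=I_m-vv^T$ is tangent to $\varphi$
at $z$. Let $\xi$ be the path from $x$ with the constant control $\nu=a$. Lemma
\ref{step} gives $\psi(z)\le\dE\,\psi(t+h,\xi(h))$, hence $\cL^a\psi(z)\ge0$ by
\eqref{ito}. Since $a\,\cX\varphi(z)=0$, \eqref{exp} turns this into
$\cL^a\varphi(z)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By definition, $\inf g\le V\le\sup g$ and $V(T,\cdot)=g$. Lower semicontinuity is
Lemma \ref{value}(i).

\smallskip
\emph{Supersolution.} Let $V-\varphi$ have a local minimum at $z=(t,x)$, $t<T$. We
may assume $\varphi(z)=0$, so that $\varphi\le V-V(z)$ in an open set $U\ni z$.
Let $\chi$ be a cutoff for $z$ in $U$, let $\lambda>0$, and put
$\psi=\chi e^{\lambda\varphi}$. Then $\psi\le1=\psi(z)$ on $\{V\le V(z)\}$. By
Lemma \ref{value}(ii), an optimal path satisfies
$\dE\,\psi(t+h,\xi(h))\le\psi(z)$. By \eqref{ito}, any limit point
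$a_\lambda\in K$ of $\bar a_h$ as $h\downarrow0$ satisfies
$\cL^{a_\lambda}\psi(z)\le0$. With $q=\cX\varphi(z)$, \eqref{exp} gives
$$
\cL^{a_\lambda}\varphi(z)+\lambda\langle a_\lambda q,q\rangle\le0 .
$$
The first term is bounded in $\lambda$ and the second is nonnegative. So a limit
point $a\in K$ of $a_\lambda$ as $\lambda\to\infty$ satisfies
$\cL^a\varphi(z)\le0$ and $\langle aq,q\rangle=0$. As $a\ge0$, the latter means
$aq=0$, and Lemma \ref{algebra} gives \eqref{super}.

\smallskip
\emph{Subsolution.} Let $V^*-\varphi$ have a local maximum at $z_0=(t_0,x_0)$,
$t_0<T$. Adding $|z-z_0|^4$ to $\varphi$, we may assume that it is strict. For
small $r>0$, the set $U_r=\{z\in Q\,|\,|z-z_0|<r\}$ satisfies
$$
\sup_{U_r}(V-\varphi)\ge(V^*-\varphi)(z_0)
>\max_{\partial U_r}(V^*-\varphi)=:\kappa_r .
$$
Lemma \ref{key}, applied to $\varphi+\kappa_r$, gives $z_r\in U_r$ and $a_r\in K$
with $a_r\cX\varphi(z_r)=0$ and $\cL^{a_r}\varphi(z_r)\ge0$. A limit point $a$ of
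$a_r$ as $r\to0$ is tangent to $\varphi$ at $z_0$ and satisfies
$\cL^a\varphi(z_0)\ge0$. Lemma \ref{algebra} gives \eqref{sub}.

\smallskip
\emph{Terminal value of $V^*$.} Given $x_0\in\R^n$ and $\varepsilon>0$, let
$U=[0,T)\times\{|x-x_0|<1\}$ and
$$
\varphi(t,x)=g(x_0)+\varepsilon+\beta|x-x_0|^2+\alpha(T-t),
$$
the barrier used in \cite{BCQ,DDR}. Since $V$ is bounded and $g$ is continuous, we
can choose $\beta$ so that $V\le\varphi$ on $\partial U$ for every $\alpha\ge0$.
Then choose $\alpha\ge0$ so that $\cL^a\varphi<0$ on $U$ for all $a\in K$. Lemma
\ref{key} forces $V\le\varphi$ on $\overline U$. Hence
$g(x_0)\le V^*(T,x_0)\le g(x_0)+\varepsilon$.
\end{proof}

\begin{rem}[Continuity]
Like \cite[Theorem 5.1]{DDR}, the theorem asserts neither uniqueness nor
continuity for $t<T$. Whenever a comparison principle for bounded semicontinuous
sub- and supersolutions of \eqref{pde} is available, it gives $V^*\le V$, and both
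follow, as in \cite[Proposition 5.1]{DDR}.
\end{rem}

\section{Appendix.}

Besides Kolmogorov's tightness criterion and Prokhorov's theorem, we use Doob's
representation theorem (\cite[Chapter II, Theorem $7.1'$]{IW}): \emph{if $N$ is a
continuous local martingale in $\R^n$ with $N(0)=0$ and covariation matrix
$\int_0^sGG^T\,dr$, where $G$ is a predictable $n\times m$ matrix process, then
$N=\int G\,dB$ for an $m$-dimensional Brownian motion $B$ on an extension of the
filtered probability space.}

\begin{proof}[Proof of Lemma \ref{compact}]
Let $\cK$ be the set of matrix-valued paths $A$ on $[0,\infty)$ with $A(0)=0$ and
$A(s)-A(r)\in(s-r)K$ for all $r<s$. These paths are equi-Lipschitz, and $\cK$ is
compact for locally uniform convergence. If $\nu_k$ is the control process of
$\xi_k$, then $A_k=\int_0^\cdot\nu_k^2\,ds$ lies in $\cK$, because $K$ is closed
and convex. By (F1), the laws of $(\xi_k,A_k)$ on
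$C([0,\infty);\R^n)\times\cK$ are tight. Along a subsequence they converge to the
law of a pair $(\xi,A)$. We have $\xi(0)=x$ and
$$
\dE f_c(\xi(T-t))=\lim_k\dE f_c(\xi_k(T-t_k))=0,
$$
so $g(\xi(T-t))\le c$ a.s. It remains to show that $\xi$ is a controlled path.

Consider the following functionals of $(\xi,A)$:
\begin{align*}
N(s)&=\xi(s)-\xi(0)-\sum_{i,j}\int_0^s\nabla_{X_i}X_j(\xi)\,dA_{ij},\\
Z(s)&=N(s)N(s)^T-2\int_0^s\sigma^T(\xi)\,dA\,\sigma(\xi).
\end{align*}
They are continuous on $C([0,\infty);\R^n)\times\cK$, since Stieltjes integrals of
continuous functions against equi-Lipschitz integrators pass to uniform limits.
Evaluated at $(\xi_k,A_k)$, they are martingales by \eqref{sde} and (F1), and for
each $s$ they are bounded in $L^2$ uniformly in $k$. Let $r<s$ and let $H$ be a
bounded continuous function of the pair of paths up to time $r$. By uniform
integrability, the identities
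$$
\dE\big[H\,(N(s)-N(r))\big]=0,\qquad\dE\big[H\,(Z(s)-Z(r))\big]=0
$$
pass to the limit. Thus $N$ and $Z$, evaluated at $(\xi,A)$, are continuous
martingales for the filtration generated by $(\xi,A)$, and so for its usual
augmentation.

Let $a(s)=\lim_{j\to\infty}j\,(A(s)-A(s-1/j))$ when $s>0$ and this limit exists,
and let $a(s)$ be a fixed element of $K$ otherwise. Then $a$ is predictable, takes
values in $K$, and $A=\int_0^\cdot a\,ds$. Put $\nu=a^{1/2}$ and
$G=\sqrt2\,\sigma^T(\xi)\nu$. Since $Z$ is a martingale, $N$ has covariation
matrix $\int_0^sGG^T\,dr$. Doob's theorem gives $N=\int G\,dB$, which is
\eqref{sde}.
\end{proof}

\end{document}
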